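# Short Proofs of the Bias and Variance Formulae for Hjort's Hermite Estimator of Density Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort's semiparametric bandwidth selectors estimate the roughness $\int(f'')^2$ of a density through a short Hermite expansion of the density $g$ of differences between observations. His bias and variance formulae for this estimator were obtained from long expansions in which almost all terms cancel. We derive both from Hermite orthogonality, one Gaussian bound and Taylor's theorem, with no combinatorial identities and no cancellations to check. As in the original, the scale and the expansion order $2m\ge4$ are fixed. The bias formula is proved under the original condition that $g$ has $2m+2$ derivatives at zero. The variance formula was stated without smoothness conditions, although some are necessary. We use only smoothness on which the original derivation also relies, and six bounded continuous derivatives of $f$ suffice for every $m\ge2$.

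**Key words:** *bandwidth selection, Hermite polynomials, integrated squared derivatives, polynomial reproduction, U-statistics*

## 1. Background and summary

Let $X_1,\ldots,X_n$ be independent with density $f$, and let $\hat f$ be the kernel estimator with bandwidth $h$ and symmetric kernel $K$. Write $R(\psi)=\int\psi^2$, and take $R(f)$ and $R(K)$ finite. For $i\ne l$ the difference $Y_{i,l}=X_l-X_i$ has the even density
$$g(y)=\int f(x)f(x+y)\,dx.$$
Since $\int\hat f^2=n^{-2}\sum_{i,l}h^{-1}(K*K)(Y_{i,l}/h)$ and $\mathrm E\int\hat ff=\mathrm E\,h^{-1}K(Y_{1,2}/h)$, the mean integrated squared error is
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\int\{(1-n^{-1})(K*K)(v)-2K(v)\}\,g(hv)\,dv+R(f).$$

Hjort (1999, posted 2026) selects $h$ by inserting an estimated Hermite expansion of $g$ in this identity. For large $n$ the outcome is governed by the implied estimator $\hat R_{2m}$ of $g^{(4)}(0)=R(f'')$. His main results are a Bias Proposition and a Variance Proposition for $\hat R_{2m}$.

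The original bias argument expands each Hermite coefficient in a series, regroups three double sums, and appeals to combinatorial identities whose inductive proof is only indicated. The variance argument collects five groups of mixed derivatives, from which a single term survives. We know of no other proofs.

The present note avoids both calculations. The method is exact on a normal density times a polynomial of degree at most $2m+1$, and it annihilates the next Hermite term. If one subtracts such functions *before* applying the method, only a Taylor remainder is left to bound.

This principle is well established in smoothing theory. Berlinet (1993) treats higher order kernels through $L_2$ projections, Wand and Schucany (1990) study the Gaussian-based ones, and polynomial reproduction is the usual route to the bias of local polynomial fits (Fan and Gijbels, 1996, Ch. 3). Smoothing the ratio of a density to a normal start is the idea of Hjort and Glad (1995). For kernel U-statistic estimators of quadratic functionals, see Hall and Marron (1987), and also Giné and Nickl (2008), who analyse the bias through $g$. Our contribution is to apply the reproduction principle to Hjort's estimator. No theorem from these works is needed.

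Section 2 defines the estimator and Section 3 gives the two properties of its kernel on which everything rests. The propositions are stated in Section 4 and proved in the Appendix. Section 5, which the proofs do not use, shows that the variance formula can fail without a smoothness condition.

## 2. The Hermite estimator and its target

*2.1. The expansion.* Let $\phi$ be the standard normal density and $H_j=(-1)^j\phi^{(j)}/\phi$ the monic Hermite polynomial of degree $j$. It has the parity of $j$, and
$$\int H_jH_k\phi=j!\,\delta_{jk},\qquad H_j'=jH_{j-1},\qquad \frac{H_{2j}(0)}{(2j)!}=\frac{(-1)^j}{2^jj!}.\tag{2.1}$$
For a Hermite bandwidth $b$, which is Hjort's $h_H$, put
$$e_j(y)=\phi(y)\frac{H_j(y/b)}{j!},\qquad a_j(y)=H_j(y/b)\,\frac{b^{-1}\phi(y/b)}{\phi(y)}.$$
Fix an integer $m\ge2$ and a scale $\tau>0$, which is Hjort's $\sqrt2\sigma$. His equations (4.2)–(4.4) define
$$g_{2m}(y)=\tau^{-1}\sum_{j=0}^m\alpha_{2j}\,e_{2j}(y/\tau),\qquad \alpha_j=\mathrm E\,a_j(Y_{1,2}/\tau),$$
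and the estimate $\hat g_{2m}$, in which $\alpha_j$ is replaced by the average of $a_j(Y_{i,l}/\tau)$ over $i<l$. The objects of study are
$$\hat R_{2m}=\hat g_{2m}^{(4)}(0)\qquad\text{and}\qquad R_{2m}=g_{2m}^{(4)}(0)=\mathrm E\hat R_{2m}.$$

*2.2. Difference densities at the origin.* The pair $(Y_{1,2},Y_{1,3})$ has density
$$\bar g(y,z)=\int f(x+y)f(x+z)f(x)\,dx,$$
whose partial derivatives we denote by $\bar g_{i,j}$. Hölder's inequality gives $g\le g(0)$ and $\bar g\le\bar g(0,0)$. Each density is therefore bounded once it is finite at the origin.

Like Hjort, we use the standard identities
$$g^{(4)}(0)=R(f''),\qquad \bar g_{4,4}(0,0)=\int(f^{(4)})^2f.\tag{2.2}$$
Each holds as soon as the derivatives up to the one on its left are continuous near the origin, by the usual mean square argument (Loève, 1978). Indeed, let $\Delta_s$ be the central second difference quotient with step $s$. Then
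$$\int\Delta_sf\,\Delta_tf=\Delta_s\Delta_tg(0),\qquad \int(\Delta_s^2f)(\Delta_t^2f)f=\Delta^2_{s,y}\Delta^2_{t,z}\bar g(0,0),$$
and these tend to the left sides of (2.2) as $s,t\to0$. So $\Delta_sf$ is Cauchy in $L_2(dx)$ and $\Delta_s^2f$ is Cauchy in $L_2(f\,dx)$. The limits are the mean square derivatives $f''$ and $f^{(4)}$, and their squared norms are as in (2.2). They agree almost everywhere with the ordinary derivatives where those exist.

## 3. The kernel behind the Hermite method

Take $\tau=1$ and $0<b\le\frac12$. Constants $C$, and those implied by $O(\cdot)$, never depend on $b$ or $n$. Since $e_j^{(4)}(0)=0$ for odd $j$, the definitions say that
$$\hat R_{2m}=\binom n2^{-1}\sum_{i<l}W(Y_{i,l}),\qquad R_{2m}=\int Wg,\qquad\text{where}\quad W=\sum_{j=0}^{2m+1}e_j^{(4)}(0)\,a_j.\tag{3.1}$$
The kernel $W$ is even.

**Proposition.** *For every polynomial $p$ of degree at most $2m+1$,*
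$$\int W\phi p=(\phi p)^{(4)}(0),\qquad\text{while}\qquad\int We_{2m+2}=0.\tag{3.2}$$
*Furthermore,*
$$|W(bu)|\le Cb^{-5}\exp(-u^2/4).\tag{3.3}$$

For the proof, orthogonality gives $\int a_je_k=\delta_{jk}$. Hence $\int We_k$ equals $e_k^{(4)}(0)$ for $k\le2m+1$ and zero for $k=2m+2$. The functions $\phi p$ are spanned by $e_0,\ldots,e_{2m+1}$, so (3.2) follows. The bound (3.3) holds because $e_j^{(4)}(0)=O(b^{-4})$ and
$$a_j(bu)=b^{-1}H_j(u)\exp\{-\tfrac12(1-b^2)u^2\},$$
where $\frac12(1-b^2)\ge\frac38$. ∎

It follows that $W$ acts on smooth functions almost as a fourth derivative at zero. Write $\|\psi\|_k=\max_{j\le k}\sup|\psi^{(j)}|$. Then
$$\Bigl|\int W\psi\Bigr|\le C\|\psi\|_4,\qquad \Bigl|\int W\psi-\psi^{(4)}(0)\Bigr|\le Cb^2\|\psi\|_6.\tag{3.4}$$
To see this, let $k$ be 4 or 6 and write $\psi=\phi p+r$, where $p$ is the Taylor polynomial of $\psi/\phi$ at zero of degree $k-1$. The coefficients of $p$, and hence $\|r\|_k$, are bounded by $C\|\psi\|_k$. The derivatives of $r$ of order below $k$ vanish at zero, so $|r(y)|\le C\|\psi\|_k\,y^k$. By (3.2) and (3.3),
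$$\Bigl|\int W\psi-(\phi p)^{(4)}(0)\Bigr|\le Cb^{k-4}\|\psi\|_k.$$
For $k=4$ this gives the first bound. For $k=6$ it is the second, since then $(\phi p)^{(4)}(0)=\psi^{(4)}(0)$.

## 4. Bias and variance of the estimator

*4.1. The bias.* We return to a general scale $\tau$. The following is proved in A.1.

**Bias Proposition.** *Fix $m\ge2$ and $\tau>0$, and suppose that $g$ has $2m+2$ derivatives at zero. Put $G(x)=\exp(\frac12x^2)\,\tau g(\tau x)$. Then, as $b\to0$,*
$$R_{2m}=R(f'')+\frac{(-1)^m}{\tau^5}\,\frac{G^{(2m+2)}(0)}{2^{m-1}(m-1)!}\,b^{2m-2}+o(b^{2m-2}).$$
*If $g$ has $2m+4$ derivatives at zero, the remainder is $O(b^{2m})$.*

Hjort also assumes that $g$ has finite variance. This is needed only if $\tau^2$ is to be that variance.

*4.2. The variance.* The following is proved in A.2.

**Variance Proposition.** *Fix $m\ge2$ and $\tau>0$. Suppose that $g$ has six derivatives at zero, and that the derivatives $\bar g_{i,j}$ with $i,j\le6$ and $i+j\le10$ exist and are continuous near the origin. Then, uniformly in $n\ge2$ and $0<b\le\frac12$,*
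$$\operatorname{Var}\hat R_{2m}=\frac4n\Bigl\{\int(f^{(4)})^2f-R(f'')^2\Bigr\}+O\Bigl(\frac{b^2}{n}+\frac1{n^2b^9}\Bigr).$$

This covers the range $b\to0$, $nb^9\to\infty$ of the original statement.

**Remark.** Hjort lists no smoothness conditions for the variance, but his derivation uses those above. It needs his bias result, and it expands the derivatives of $\bar g$ of order up to $(2m,2m)$ with an $O(b^2)$ error, which takes two further derivatives. We require only the case $m=2$ of this, and only near the origin. By differentiation under the integral sign, our conditions hold whenever $f$ and its first six derivatives are bounded and continuous.

## 5. Concluding comments

*5.1. Can the condition on $\bar g$ be dropped?* It cannot simply be omitted, even if $f^{(4)}$ is bounded. Take $m=2$ and $\tau=1$. Let $f$ be proportional to $\{1+\max(x,0)^4\}\chi(x)$, where $\chi\ge0$ is smooth, compactly supported and equal to one near zero. Then $g$ has eight continuous derivatives. Near zero $f^{(4)}=JI$, where $J>0$ and $I$ is the indicator of $(0,\infty)$.

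Put $\phi_b(y)=b^{-1}\phi(y/b)$ and $D=W-\phi_b^{(4)}$. In (3.1) we have $e_4^{(4)}(0)=\phi(0)b^{-4}+O(b^{-2})$, and the other coefficients are $O(b^{-2})$. Also $\phi(0)b^{-4}a_4(y)=\exp(\frac12y^2)\phi_b^{(4)}(y)$. Hence $|D(bu)|\le Cb^{-3}\exp(-u^2/4)$.

Write $f(x+\cdot)=\phi p+r$ as in the proof of (3.4), with $k=4$. The bound on $D$ gives $\int Dr=O(b^2)$, and (3.2) gives $\int D\phi p=(\phi p)^{(4)}(0)-\int\phi_b(\phi p)^{(4)}=O(b^2)$. Thus, uniformly in $x$,
$$\mu(x):=\int W(y)f(x+y)\,dy=(\phi_b*f^{(4)})(x)+O(b^2).$$
Up to $O(b^2)$, this is $J\Phi(x/b)$ near zero and $f^{(4)}(x)$ elsewhere, where $\Phi$ is the standard normal distribution function. Consequently
$$\mathrm E\,W(Y_{1,2})W(Y_{1,3})=\int\mu^2f=\int(f^{(4)})^2f+bJ^2f(0)\int(\Phi^2-I)+O(b^2).$$
Here $\int(\Phi^2-I)=-\int\Phi(1-\Phi)<0$. For $b=n^{-1/11}$, formula (A.1) below now shows that the remainder in the variance has exact order $b/n$. The stated remainder would be $O(b^2/n)$.

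*5.2. Estimated scale.* As in Hjort's propositions, $\tau$ is not random here. We have not studied the effect of estimating it from the data.

## Appendix: Proofs of the bias and variance formulae

Dividing the data by $\tau$ multiplies $\hat R_{2m}$ and $R(f'')$ by $\tau^5$, multiplies $\int(f^{(4)})^2f$ by $\tau^{10}$, and leaves $G$ unchanged. So we may take $\tau=1$.

*A.1. Proof of the bias proposition.* Put $k=2m+2$. Let $T$ be the Taylor polynomial of $g/\phi=G/\phi(0)$ at zero of degree $k$. Its top term is $\gamma y^k/k!$, with $\gamma=G^{(k)}(0)/\phi(0)$. The polynomial $\gamma b^ke_k/\phi$ has the same top term, so
$$g=\phi p+\gamma b^ke_k+r,\qquad\text{where}\quad \deg p\le2m+1,\quad r=g-\phi T.$$
Since $r^{(4)}(0)=0$, (3.2) gives
$$R_{2m}-g^{(4)}(0)=-\gamma b^ke_k^{(4)}(0)+\int Wr.$$

By the product rule and (2.1),
$$e_k^{(4)}(0)=\frac{\phi(0)}{b^4}\frac{H_{2m-2}(0)}{(2m-2)!}+O(b^{-2})=\frac{\phi(0)}{b^4}\frac{(-1)^{m-1}}{2^{m-1}(m-1)!}+O(b^{-2}).$$
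So $-\gamma b^ke_k^{(4)}(0)$ is the asserted bias term plus $O(b^{2m})$.

The function $r$ is bounded and does not depend on $b$. By Taylor's theorem $r(y)=y^k\varepsilon(y)$, with $\varepsilon$ bounded and $\varepsilon(y)\to0$ as $y\to0$. By (3.3) and dominated convergence,
$$\Bigl|\int Wr\Bigr|\le Cb^{2m-2}\int u^k\exp(-u^2/4)\,|\varepsilon(bu)|\,du=o(b^{2m-2}).$$
With two more derivatives, the evenness of $g/\phi$ gives $|\varepsilon(y)|\le Cy^2$, and the bound becomes $O(b^{2m})$. Finally, $g^{(4)}(0)=R(f'')$ by (2.2). ∎

*A.2. Proof of the variance proposition.* We start, as Hjort does, from the variance formula for a U-statistic (Hoeffding, 1948). Counting the pairs of terms in (3.1) that share one or two indices gives
$$\operatorname{Var}\hat R_{2m}=\frac{4(n-2)}{n(n-1)}\,(Q-R_{2m}^2)+\frac2{n(n-1)}\operatorname{Var}W(Y_{1,2}),\tag{A.1}$$
where $Q=\iint W(y)W(z)\bar g(y,z)\,dy\,dz$.

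By (3.3), $\operatorname{Var}W(Y_{1,2})\le g(0)\int W^2=O(b^{-9})$. Since $g$ is bounded and has six derivatives at zero, we have $g=\phi p+r$ with $\deg p\le5$ and $|r(y)|\le Cy^6$. So (3.2) and (3.3) give $R_{2m}=g^{(4)}(0)+O(b^2)$.

It remains to find $Q$, which we do by applying (3.4) in one variable at a time. Let $F$ be $\bar g$ times a smooth cutoff that equals one near the origin and has compact support in the neighbourhood where $\bar g$ is smooth. The difference $\bar g-F$ is bounded and vanishes near the origin, so $|\bar g-F|\le C(y^{10}+z^{10})$. By (3.3) it contributes $O(b^6b^{-4})$ to $Q$. Thus
$$Q=\int W\psi+O(b^2),\qquad\text{where}\quad\psi(y)=\int W(z)F(y,z)\,dz.$$
The first bound in (3.4), applied to $F_{i,0}(y,\cdot)$ for $i\le6$, shows that $\|\psi\|_6\le C$. Two uses of the second bound then give
$$Q=\psi^{(4)}(0)+O(b^2)=\int W(z)F_{4,0}(0,z)\,dz+O(b^2)=\bar g_{4,4}(0,0)+O(b^2).$$
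Insert these estimates and (2.2) in (A.1), whose first coefficient is $4/n+O(n^{-2})$. This proves the proposition. ∎
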